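# Universal Error Bounds for Anytime Popularity Prediction of Subcritical and Critical Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forecasts of cascade size are usually scored on a relative or logarithmic scale. We prove that on these scales the irreducible error has a universal ceiling. Take any marked Hawkes process with known law, i.i.d. marks and branching ratio at most one, together with any nonempty observed history and any horizon. Suppose that the expected number of pending events (future immigrants and direct responses to the history) does not exceed the observed count. Then the optimal mean squared logarithmic error is at most $\pi^2/2$, and the optimal mean squared relative error is at most $2/3$. Both constants are sharp. Without the condition on pending events, the logarithmic error is at most $(1+\pi/\sqrt2)^2$. The conditional mean, which is the usual forecast, has no such guarantee, but we show that inserting one cap into its formula gives universally bounded logarithmic error. Finally, we prove the same two sharp bounds for continuous-time independent cascades on every finite network in which each user makes at most one Poisson contact on average.

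## 1. Introduction

An information cascade grows as the readers of a message pass it on. In *anytime popularity prediction*, one watches a cascade until a time $t_c$ and forecasts its size $N(t)$ at an arbitrary later time $t$. Behind the many methods for this task lies a basic question: how well can it be done at all? Empirical studies give both encouraging answers (Cheng et al., 2014) and discouraging ones (Martin et al., 2016).

Marked Hawkes Point Processes (MHPPs) are the standard generative model in which to ask this question. Zhang et al. (2022) express the conditional mean count of a general MHPP in closed form and build their predictor, CASPER, on it. They also give Chebyshev prediction intervals, which they find too loose to be useful, and they leave better bounds to future work.

Moments cannot answer the question in general, for two reasons. First, they describe typical outcomes poorly. Near criticality the mean can be dominated by rare continuations, and heavy-tailed follower counts can make the variance infinite. Secondly, forecasts are judged by relative or logarithmic error (Szabo & Huberman, 2010; Zhao et al., 2015; Cao et al., 2017). One might therefore expect that a bad combination of long memory, heavy tails and criticality makes a cascade arbitrarily hard to predict. We show that this cannot happen.

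Throughout, the law of the process is known. The errors we study are thus those that would remain after perfect training. We make three contributions.

**A sharp universal ceiling.** Consider an MHPP with unpredictable marks and branching ratio at most one, and a history with at least one event. Theorem 4.3 shows that
$$\mathrm{Var}\big(\log N(t)\mid\mathcal H_{t_c}\big)\le \frac{\pi^2}{2}$$
whenever the expected number of pending events is at most $N(t_c)$. For the remaining histories the bound is $(1+\pi/\sqrt2)^2$. There is no condition on the shape of the kernel, on the horizon, or on higher moments of the marks. The constant $\pi^2/2$ corresponds to a root-mean-square error of a factor $e^{\pi/\sqrt2}\approx9.2$, and it cannot be lowered. The threshold is also exact: if the branching ratio exceeds one and events are pending, the error diverges with the horizon.

**An explicit forecast.** The error of the conditional mean is unbounded over this class of processes. Theorem 5.2 shows that capping each expected family size in its formula gives mean squared logarithmic error below 15 over the whole class. It also gives prediction intervals whose ratio of endpoints depends only on the confidence level.

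**Cascades on networks.** The ceiling does not depend on the independence of branches. Theorem 6.1 proves it, with the same constant, for independent cascades on any finite network in which each user makes at most one contact on average. A weighted version allows arbitrarily influential users under a network analogue of unpredictable marks.

All three results rest on one differential inequality for the Laplace exponent of the future size.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 states the error bounds, Section 5 the forecast, and Section 6 the network theorem. Section 7 concludes. All proofs are in Appendix A.

## 2. Related Works

Conditional moments of Hawkes counts are used for prediction by O'Brien et al. (2020), Haimovich et al. (2020) and Zhang et al. (2022). O'Brien et al. also compute the predictive distribution of unmarked processes from differential equations. Kong et al. (2020) model final sizes through the Borel law. These works quantify the uncertainty of a given model, whereas we bound it over all models at once.

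Leblanc (2025) proves exponential tail estimates for Poisson branching processes, and Blanchet et al. (2025) find tail asymptotics for heavy-tailed Hawkes clusters. Scaling limits at or near criticality are obtained by Jaisson & Rosenbaum (2015) and Talarczyk (2026), among others. Saichev & Sornette (2014) describe how typical and mean total progeny separate at criticality. The stable-$1/2$ limit of critical total progeny, which we use for sharpness, is classical. These results are asymptotic or have model-dependent constants. We know of no earlier bound on logarithmic prediction error that is uniform over kernels, mark laws, histories and horizons.

On networks, Lemonnier et al. (2014) bound the mean size of an independent cascade. The closest concentration result known to us is the universal tightness theorem of Hutchcroft (2021). It concerns the *largest* cluster of undirected percolation and needs no subcriticality. Ours concerns the cascade grown from *given* seeds up to a given time, for which some hypothesis on the network is necessary.

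Our methods have three sources. The key inequality is similar in spirit to the differential inequality of Aizenman & Barsky (1987) for the magnetization in percolation. To extract constants from it, we divide an exponential variable by the cascade size, a device familiar from stable laws (Shanbhag & Sreehari, 1977), and then use star-order comparisons from reliability theory (Barlow & Proschan, 1975). The network proof uses the entropy method through the inequality of Wu (2000).

## 3. Marked Hawkes Point Process

We use the setting of Zhang et al. (2022). The events $(t_i,m_i)$ have ground intensity
$$\lambda^*(t)=b(t)+\sum_{i:t_i<t}\phi_{m_i}(t-t_i),$$
and the following assumptions hold.

**A.1** The functions $b$ and $\phi_m$ are nonnegative and integrable, $\phi_m(\tau)$ is jointly measurable, and the *branching ratio* $\gamma_\infty\triangleq\mathbb E_m\int_0^\infty\phi_m$ is finite.

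**A.2** Marks are unpredictable: each one is drawn from a fixed law, independently of the past.

Fix $t_c<t<\infty$ and put $\Delta=t-t_c$. Fix a history $\mathcal H_{t_c}$, marks included, with $n=N(t_c)\ge1$ events. The original post counts as an event. **From now on, all probabilities are conditional on this history.** Logarithms are natural.

By Lemma 4.6 of Zhang et al. (2022), $N(t)=n+\hat N$. Here $\hat N$ counts the events in $(0,\Delta]$ of an MHPP with the same kernels and mark law, and with base intensity
$$\hat b(\tau)=b(t_c+\tau)+\sum_{i:t_i\le t_c}\phi_{m_i}(t_c+\tau-t_i).$$
We call the immigrants of this process the *pending events*. Define
$$\eta=\int_0^\Delta\hat b,\qquad \gamma_m=\int_0^\Delta\phi_m,\qquad\gamma=\mathbb E_m\gamma_m\le\gamma_\infty,\qquad \zeta=\mathbb E_m\phi_m .$$
The number of pending events is Poisson with mean $\eta$. Our upper bounds need only $\gamma\le1$, so they also cover supercritical processes at sufficiently short horizons.

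In the branching representation of Hawkes & Oakes (1974), each pending event founds an independent family. Let $S(\tau)$ be the size of a family, founder included, a time $\tau$ after its foundation. Its mean is
$$R(\tau)=1+\sum_{k\ge1}\int_0^\tau\zeta^{*k},$$
which is finite because $\int_0^\infty e^{-\sigma\tau}\zeta(\tau)\,d\tau<1$ for large $\sigma$. CASPER's forecast is
$$\mathbb E N(t)=n+\int_0^\Delta\hat b(\Delta-\tau)R(\tau)\,d\tau. \tag{1}$$
We do not use the generating function or variance formulas of Zhang et al. (2022). They treat the event times within a generation as conditionally independent, which fails in general because siblings share their parent's time.

We study the optimal mean squared logarithmic and relative errors,
$$\mathrm{MSLE}(Y)=\inf_{y>0}\mathbb E\log^2\frac Yy=\mathrm{Var}(\log Y),\qquad \mathrm{MSRE}(Y)=\inf_{y>0}\mathbb E\Big(\frac{y-Y}{Y}\Big)^2 .$$
The second is the smallest achievable mean square of the absolute percentage error used to evaluate CASPER.

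## 4. MHPP Prediction Error Bounds

For a random variable $Y\ge0$, let $\Phi_Y(z)=-\log\mathbb E e^{-zY}$, $z>0$, be its Laplace exponent. We first show that $\Phi_Y$ must grow at least as fast as $\sqrt z$. We then turn this into error bounds.

### 4.1. Growth of the Laplace Exponent

**Theorem 4.1** (Laplace exponent inequality)**.** *Assume A.1, A.2 and $\gamma\le1$. For every $z>0$,*
$$\Phi_{\hat N}(z)\le(1+\gamma)\,z\,\Phi_{\hat N}'(z)+\eta z. \tag{2}$$
*Consequently, if $a>0$ and $a\ge\eta$, then $Y=a+\hat N$ satisfies*
$$\Phi_Y(z)\le(1+\delta)\,z\,\Phi_Y'(z)\qquad\text{for all }z>0, \tag{3}$$
*with $\delta=\max\{\gamma,\eta/a\}\le1$.*

Inequality (3) has a simple meaning. Tilt the law of the cascade by $e^{-zY}$, which favours small outcomes. The tilted mean of $Y$ is $\Phi_Y'$, and the relative entropy of the tilted law is $\Phi_Y-z\Phi_Y'$. So (3) says that suppressing the cascade costs at most $\delta z$ nats per remaining event. The next proposition shows that any variable with this property lives on a single scale.

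**Proposition 4.2** (Concentration on the logarithmic scale)**.** *Let $Y$ be finite and bounded below by a positive constant, and suppose that (3) holds with some $\delta\in[0,1]$. Define $s$ by $\Phi_Y(1/s)=1$. Then:*

*(a) $\mathrm{MSLE}(Y)\le\frac{\pi^2}{6}\delta(2+\delta)\le\frac{\pi^2}{2}$.*

*(b) $\mathrm{MSRE}(Y)\le\frac23$.*

*(c) $\mathbb P\{Y\ge xs\}\le1.6\,x^{-1/2}$ for $x\ge1$, and $\mathbb P\{Y\le s/x\}\le e^{-x/4}$ for $x\ge2$.*

*(d) $-0.22\le\mathbb E\log(Y/s)\le0.8$.*

### 4.2. Optimal Prediction Errors

We can now state the main result.

**Theorem 4.3** (Universal error ceiling)**.** *Assume A.1, A.2, $\gamma\le1$ and $n\ge1$.*

*(i) If $\eta\le n$, then, with $\delta=\max\{\gamma,\eta/n\}$,*
$$\mathrm{MSLE}(N(t))\le\frac{\pi^2}{6}\,\delta(2+\delta)\le\frac{\pi^2}{2},\qquad \mathrm{MSRE}(N(t))\le\frac23 .$$

*(ii) For arbitrary $\eta$, $\mathrm{MSLE}(N(t))\le(1+\pi/\sqrt2)^2$.*

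The condition $\eta\le n$ holds automatically for an unmarked cascade with $\gamma_\infty\le1$ and no exogenous arrivals after $t_c$. Part (ii) covers the other cases, such as the moments just after a celebrity has posted.

One consequence concerns simulation. The geometric mean of $k$ independently simulated continuations has mean squared logarithmic error exactly $(1+1/k)\,\mathrm{MSLE}(N(t))$. A fixed number of simulations therefore gives a universally bounded error.

*Remark.* The proofs of Theorems 4.1 and 4.3 use only that marks are i.i.d., that pending events are Poisson with mean $\eta$, and that an event with mark $m$ has a Poisson process of children in the forecast window with mean at most $\gamma_m$. They apply unchanged when the offspring intensity also depends on the parent's time or location, as with the circadian modulation of Kobayashi & Lambiotte (2016). One simply replaces convolution by integration against that intensity.

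**Proposition 4.4** (Sharpness)**.**

*(i) The constants $\pi^2/2$ and $2/3$ in Theorem 4.3(i) cannot be lowered, even for the unmarked kernel $\phi(\tau)=e^{-\tau}$.*

*(ii) Under A.1 and A.2, if $\gamma_\infty>1$, $n\ge1$ and $\int_0^\infty\hat b>0$, then $\mathrm{MSLE}(N(t))\to\infty$ as $t\to\infty$.*

*(iii) Over the processes of Theorem 4.3(i), the mean squared logarithmic and relative errors of the conditional mean (1) are unbounded.*

Thus, for a cascade with pending events, there are only two possibilities. If $\gamma_\infty\le1$, one absolute constant bounds the logarithmic error at every horizon. If $\gamma_\infty>1$, no constant does. This gives a precise form to the view of Zhao et al. (2015) that predictability is lost in the supercritical regime. It also places the critical case on the predictable side, although the mean final size is infinite there.

## 5. The Capped-Mean Forecast

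The optimal forecasts depend on the whole predictive law. We now give an explicit forecast that needs only the ingredients of (1) and one scalar function of the mark law.

**Formulation.** Assume $\gamma\le1$. For $z>0$, let $v_*=v_*(z)$ be the unique solution in $(0,1)$ of
$$v_*=1-\mathbb E_m e^{-z-\gamma_mv_*}. \tag{4}$$
Equivalently, $v_*(z)=1-\mathbb Ee^{-zT}$, where $T$ is the almost surely finite total progeny of a Galton–Watson process with mixed Poisson$(\gamma_m)$ offspring. In particular, $v_*$ is continuous and increasing, and $v_*(0+)=0$.

**Lemma 5.1** (Explicit approximation of the Laplace exponent)**.** *Assume A.1, A.2 and $\gamma\le1$. Let $a=\max\{n,\eta\}$ and $Y=a+\hat N$, and put*
$$\widetilde\Phi(z)=az+\int_0^\Delta\hat b(\Delta-\tau)\min\{zR(\tau),v_*(z)\}\,d\tau .$$
*Then $\Phi_Y\le\widetilde\Phi\le2\Phi_Y$.*

**Prediction.** The function $\widetilde\Phi$ increases continuously and strictly from $0$ to $\infty$. We define $N_{\rm pred}$ as the unique $y>0$ with $\widetilde\Phi(1/y)=1$, that is,
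$$y=\max\{n,\eta\}+\int_0^\Delta\hat b(\Delta-\tau)\,\min\big\{R(\tau),\;y\,v_*(1/y)\big\}\,d\tau . \tag{5}$$
When $\eta\le n$, this is formula (1) with every expected family size capped at $y\,v_*(1/y)$. For an unmarked process with $\gamma=1$, the cap is asymptotic to $\sqrt{2y}$.

**Theorem 5.2** (Guarantee for the capped mean)**.** *Assume A.1, A.2, $\gamma\le1$ and $n\ge1$. Then*
$$\mathbb E\log^2\frac{N(t)}{N_{\rm pred}}<15,$$
*and the bound improves to $7.6$ if $\eta\le n$. Moreover, for all $x\ge1$,*
$$\mathbb P\{N(t)\ge xN_{\rm pred}\}\le\frac{1.6}{\sqrt x},\qquad \mathbb P\{N(t)\le N_{\rm pred}/x\}\le e^{1-\sqrt x/6}.$$

Hence, for each given $t$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$\frac{N_{\rm pred}}{36\,(1+\log(2/\alpha))^2}\;\le\; N(t)\;\le\;\frac{11\,N_{\rm pred}}{\alpha^2}.$$
These are worst-case intervals, and they are wide. Unlike Chebyshev intervals, however, they need no second moment, and their relative width does not depend on the model. The factor $\alpha^{-2}$ is unavoidable, because the limit law in the proof of Proposition 4.4(i) has an upper tail of order $x^{-1/2}$.

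**Runtime Considerations.** Equations (4) and (5) are scalar and can be solved by bisection. Once $R$ is available, each evaluation of (5) needs one solution of (4) and one integral of the same form as (1).

## 6. Cascades on Networks

In a Hawkes process, different branches never interact. On a network they compete for the same users. We consider the continuous-time independent cascade model (Kempe et al., 2003; Gomez-Rodriguez et al., 2011) in its hazard form.

Let $V$ be a finite set of users. For $i\ne j$, let $\Pi_{ij}$ be independent Poisson processes on $(0,\infty)$ with intensity functions $\phi_{ij}$ and finite masses $w_{ij}=\int_0^\infty\phi_{ij}$. A nonempty set of seeds is activated at time $0$. A user $i$ activated at time $t_i$ contacts $j$ at the times $t_i+\Pi_{ij}$. Every other user is activated at the first contact received, and stays active. The history $\mathcal H_{t_c}$ records the activations up to $t_c$.

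Give each user a weight $c_i>0$, and let $Y$ be the total weight of the users active at time $t$.

**A.3** There is a finite measure $\rho$ on $(0,\infty)$ with $\gamma\triangleq\int c\,\rho(dc)\le1$ such that
$$\sum_jw_{ij}\mathbf 1\{c_j>x\}\le c_i\,\rho\big((x,\infty)\big)\qquad\text{for all }i\in V,\ x\ge0 .$$

Two cases are of particular interest.

- Take $c_i=1$ and let $\rho$ be the point mass of size $\gamma$ at $1$. Then $Y$ is the number of active users, and A.3 says that $\sum_jw_{ij}\le\gamma\le1$ for every $i$.
- Take $c_i=\sum_jw_{ij}$, assumed positive, and let $\rho$ be a probability measure. Then $Y$ is the total influence of the active users. A.3 says that the influence of a randomly contacted user is stochastically dominated by a fixed law with mean at most one. Individual users may be arbitrarily influential.

**Theorem 6.1** (Error ceiling on networks)**.** *Assume A.3. For every nonempty seed set, every history and every $t>t_c$, the variable $Y$ satisfies (3) with $\delta=\gamma$. Hence all conclusions of Proposition 4.2 hold. In particular,*
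$$\mathrm{MSLE}(Y)\le\frac{\pi^2}{2},\qquad\mathrm{MSRE}(Y)\le\frac23 .$$
*Neither constant can be lowered, even with unit weights.*

A bound on the spectral radius of $(w_{ij})$ cannot replace A.3. Let a seed reach a hub with probability $1/2$, and let the hub have $M$ followers with $w_{ij}=1$ each. The spectral radius is zero, yet the logarithm of the final count has variance of order $\log^2M$.

## 7. Conclusion

For marked Hawkes cascades with unpredictable marks and branching ratio at most one, intrinsic randomness can cause only a bounded logarithmic prediction error. When the expected number of pending events is at most the observed count, the worst case is exactly $\pi^2/2$. A capped version of CASPER's formula has bounded error over the whole class, and the sharp ceiling persists on networks satisfying A.3.

These results assume a known model, and the intervals hold at each horizon separately. The additional error caused by estimating the model from the cascade itself is not treated here. The best constant in Theorem 4.3(ii), and the best constant for a fixed $\gamma<1$, also remain open.

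## A. Proofs

We use three known facts about a Poisson process $\omega$ with finite intensity measure $\mu$.

**F.1** (Laplace functional) If the points $x$ carry independent variables $S_x\ge0$, then
$$\mathbb E e^{-z\sum_{x\in\omega}S_x}=\exp\Big(-\int\big(1-\mathbb Ee^{-zS_x}\big)\mu(dx)\Big).$$

**F.2** (Harris–FKG inequality; Last & Penrose, 2017, Chapter 20) If $F$ and $G$ are bounded decreasing functions of $\omega$, then $\mathbb E[FG]\ge\mathbb EF\,\mathbb EG$.

**F.3** (Wu, 2000) Let $F$ be bounded and bounded away from zero, and let $F_x$ be its value after the point $x$ is added to $\omega$. Then
$$\mathrm{Ent}(F)\triangleq\mathbb E[F\log F]-\mathbb EF\log\mathbb EF\le\mathbb E\int\Big(F_x\log\frac{F_x}{F}-F_x+F\Big)\mu(dx).$$

We also use the functions
$$\psi(x)=e^{-x}-1+x,\qquad\chi(x)=1-e^{-x}-xe^{-x},\qquad x\ge0 .$$
Both vanish at $0$ and are increasing, and $\psi$ is convex. Since $\chi'(x)=xe^{-x}\le1-e^{-x}=\psi'(x)$, we have $\chi\le\psi$.

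### A.1. Proof of Theorem 4.1

Primes denote derivatives in $z$. For $0\le\tau\le\Delta$, let $S_k(\tau)$ count generations $0,\dots,k-1$ of a family by time $\tau$, with $S_0=0$. Put
$$v_k(\tau)=1-\mathbb Ee^{-zS_k(\tau)},\qquad v(\tau)=1-\mathbb Ee^{-zS(\tau)} .$$
Then $v_k'=\mathbb E[S_ke^{-zS_k}]\in[0,1/z]$. By bounded convergence, $v_k\to v$ and $v_k'\to v'$.

Fix $\tau$ and write $D_m=z+(\phi_m*v_k)(\tau)$. Conditioning on the founder's mark and using F.1 gives
$$v_{k+1}(\tau)=1-\mathbb E_me^{-D_m},\qquad v_{k+1}'(\tau)=\mathbb E_m\Big[e^{-D_m}\big(1+(\phi_m*v_k')(\tau)\big)\Big]. \tag{6}$$
The differentiation is justified because the last integrand is at most $1+\gamma_m/z$. By (4) and induction, $v_k\le v_*$ for every $k$.

We claim that, for all $k$,
$$(1+\gamma)z\,v_k'-v_k+z\ge0\quad\text{on }[0,\Delta]. \tag{7}$$
If $z\ge v_*$, this follows at once from $v_k\le v_*$ and $v'_k\ge0$. So assume $z<v_*$ and argue by induction. The case $k=0$ is trivial.

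Convolving (7) with $\phi_m$ gives
$$(1+\gamma)z\,(\phi_m*v_k')(\tau)\ge D_m-z-z\gamma_m .$$
Substituting this in (6), we obtain
$$(1+\gamma)z\,v_{k+1}'(\tau)-v_{k+1}(\tau)+z\;\ge\; z-\mathbb E_m\chi(D_m)-z\,\mathbb E_m\big[(\gamma_m-\gamma)e^{-D_m}\big]. \tag{8}$$

To show that the right side is nonnegative, put $B_m=z+\gamma_mv_*$ and $B=z+\gamma v_*$. Note that $0\le D_m\le B_m$. We prove the pointwise inequality
$$\chi(D_m)+z(\gamma_m-\gamma)\big(e^{-D_m}-e^{-B}\big)\le\psi(B_m). \tag{9}$$

If the second term is not positive, (9) follows from $\chi(D_m)\le\psi(D_m)\le\psi(B_m)$.

Suppose that the second term is positive. We cannot have $\gamma_m<\gamma$, since then $D_m\le B_m<B$ and the term would be negative. Hence $\gamma_m>\gamma$ and $D_m<B$. Now
$$z(\gamma_m-\gamma)\le v_*(\gamma_m-\gamma)=B_m-B,\qquad e^{-D_m}-e^{-B}\le\psi'(B),\qquad\chi(D_m)\le\psi(B).$$
The left side of (9) is therefore at most $\psi(B)+\psi'(B)(B_m-B)$, which is at most $\psi(B_m)$ by convexity. This proves (9).

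Take expectations in (9). The term containing $e^{-B}$ vanishes because $\mathbb E_m\gamma_m=\gamma$. By (4),
$$\mathbb E_m\psi(B_m)=B-v_*=z-(1-\gamma)v_*\le z .$$
So the right side of (8) is nonnegative, and (7) follows.

Letting $k\to\infty$ shows that (7) holds for $v$. By F.1,
$$\Phi_{\hat N}(z)=\int_0^\Delta\hat b(\Delta-\tau)\,v(\tau)\,d\tau . \tag{10}$$
Integrating (7) for $v$ against $\hat b(\Delta-\tau)$ gives (2). Finally, $\Phi_Y=az+\Phi_{\hat N}$ and $\delta\ge\gamma$, so
$$(1+\delta)z\Phi_Y'-\Phi_Y\ge z(\delta a-\eta)\ge0 .\qquad\square$$

### A.2. Proof of Proposition 4.2

Write $\Phi=\Phi_Y$. It is a smooth, concave, increasing bijection of $(0,\infty)$. Concavity and (3) give
$$\frac12\le\frac1{1+\delta}\le\frac{z\Phi'(z)}{\Phi(z)}\le1. \tag{11}$$
In particular, $\Phi(z)/\sqrt z$ is nondecreasing.

Let $\mathcal E$ be a standard exponential variable independent of $Y$, and put $L=\mathcal E/Y$. Then $\mathbb P\{L>z\}=e^{-\Phi(z)}$, so $L$ has the law of $\Phi^{-1}(\mathcal E)$. Put $X=\log\mathcal E$, which has variance $\pi^2/6$, and $G(x)=\log\Phi^{-1}(e^x)$. Then
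$$X-\log Y\overset{d}{=}G(X),\qquad1\le G'\le1+\delta,\qquad G(0)=-\log s. \tag{12}$$

**(a)** Let $\tilde X$ be an independent copy of $X$. Then
$$\mathrm{Var}\,G(X)=\tfrac12\mathbb E\big(G(X)-G(\tilde X)\big)^2\le(1+\delta)^2\frac{\pi^2}6 .$$
By (12), $\log Y$ is square integrable, and by independence $\mathrm{Var}\,G(X)=\pi^2/6+\mathrm{Var}(\log Y)$. Subtracting $\pi^2/6$ proves (a).

**(b)** Let $A=\Phi^{-1}$ and $c=\mathbb EL/2$, so that $\mathbb E[A(\mathcal E)-c\mathcal E^2]=0$. The ratio $A(x)/x^2$ is continuous and nonincreasing. Hence there is an $x_0$ such that $A(x)-cx^2$ is nonnegative for $x\le x_0$ and nonpositive for $x\ge x_0$. Since $A(x)+cx^2$ is increasing,
$$\mathbb E\big[A(\mathcal E)^2-c^2\mathcal E^4\big]\le\big(A(x_0)+cx_0^2\big)\,\mathbb E\big[A(\mathcal E)-c\mathcal E^2\big]=0 .$$
Thus $\mathbb EL^2\le24c^2=6(\mathbb EL)^2$. As $\mathbb EL=\mathbb EY^{-1}$ and $\mathbb EL^2=2\mathbb EY^{-2}$, minimizing the quadratic in $y$ gives
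$$\mathrm{MSRE}(Y)=1-\frac{(\mathbb EY^{-1})^2}{\mathbb EY^{-2}}\le\frac23 .$$

**(c)** We have $\Phi(z)\le\sqrt{sz}$ for $z\le1/s$, and $\Phi(z)\ge\sqrt{sz}$ for $z\ge1/s$. With $z=1/(xs)$, Markov's inequality gives
$$\mathbb P\{Y\ge xs\}\le\frac{\mathbb E[1-e^{-zY}]}{1-e^{-1}}\le\frac{\Phi(z)}{1-e^{-1}}\le\frac{1.6}{\sqrt x}.$$
With $z=x^2/(4s)$ and $x\ge2$, it gives
$$\mathbb P\{Y\le s/x\}\le e^{zs/x-\Phi(z)}\le e^{-x/4}.$$

**(d)** By (12), $\min\{X,0\}\le G(X)-G(0)-X\le\max\{X,0\}$. The middle expression has mean $-\mathbb E\log(Y/s)$. The outer expressions have means $-0.796\ldots$ and $\int_1^\infty e^{-x}x^{-1}dx=0.219\ldots$, respectively. $\square$

### A.3. Proof of Theorem 4.3

Part (i) is Theorem 4.1 with $a=n$, followed by Proposition 4.2.

For (ii), let $a=\max\{n,\eta\}$ and $Y=a+\hat N$. The same two results give $\mathrm{Var}(\log Y)\le\pi^2/2$. Let $P\le\hat N$ be the number of pending events, which is Poisson with mean $\eta$. Since $n\ge1$ and $0\le a-n\le\eta$,
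$$1\le\frac{Y}{N(t)}\le1+\frac{\eta}{1+P}.$$
The inequality $\log(1+x)\le\sqrt x$ now gives
$$\mathbb E\log^2\frac{Y}{N(t)}\le\mathbb E\frac{\eta}{1+P}=1-e^{-\eta}\le1. \tag{13}$$
By the triangle inequality, the standard deviation of $\log N(t)$ is at most $1+\pi/\sqrt2$. $\square$

### A.4. Proof of Proposition 4.4

**(i)** Take $\phi(\tau)=e^{-\tau}$, $t_c=1$, and $b=0$ after $t_c$. Let the history consist of $n$ events in $[1-1/n,1]$. For every $t$ we have $\gamma\le1$ and $\eta\le n$. Also, $\eta_n\triangleq\int_0^\infty\hat b$ satisfies $\eta_n/n\to1$.

Each family is a critical Poisson Galton–Watson tree, so $N(\infty)<\infty$ almost surely. The Laplace exponent of $N(\infty)$ is $nz+\eta_nv_\infty(z)$, where $v_\infty=1-e^{-z-v_\infty}$. This equation reads $\psi(z+v_\infty)=z$, so $v_\infty(z)\sim\sqrt{2z}$ as $z\to0$.

The Laplace exponent of $N(\infty)/n^2$ therefore tends to $\sqrt{2z}$. This is the exponent of $Z^{-2}$ for a standard normal $Z$. Choose finite times $t_n$ with $\mathbb P\{N(t_n)\ne N(\infty)\}\le1/n$. Then $N(t_n)/n^2\to Z^{-2}$ in law.

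Both errors are invariant under scaling. Given any forecasts $y_n$, pass to a subsequence along which $y_n/n^2$ converges in $[0,\infty]$. Fatou's lemma then shows that the lower limits of the two errors are at least
$$\mathrm{Var}(\log Z^2)=\frac{\pi^2}2\qquad\text{and}\qquad1-\frac{(\mathbb EZ^2)^2}{\mathbb EZ^4}=\frac23 .$$

**(ii)** The total number of pending events over $(t_c,\infty)$ is Poisson with finite positive mean. Each founds a supercritical Galton–Watson tree. Hence $0<\mathbb P\{N(\infty)=\infty\}<1$.

Let $\tilde N$ be an independent continuation of the same history. With positive probability, $N(t)\to\infty$ while $\tilde N(t)$ stays bounded. By Fatou's lemma,
$$\mathrm{Var}(\log N(t))=\tfrac12\mathbb E\big(\log N(t)-\log\tilde N(t)\big)^2\to\infty .$$

**(iii)** Take $\phi(\tau)=e^{-\tau}$, a single event at $t_c$, and $b=0$ afterwards. Then $R(\tau)=1+\tau$, and (1) equals $1+\Delta$. However, $\mathbb P\{N(t)=1\}\ge e^{-1}$. The two errors of the mean are thus at least $e^{-1}\log^2(1+\Delta)$ and $e^{-1}\Delta^2$. $\square$

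### A.5. Proof of Lemma 5.1

Let $v$ be as in Section A.1. We have $v\le v_*$, and $v\le zR$ because $1-e^{-x}\le x$. By (10), $\Phi_Y\le\widetilde\Phi$.

For the other inequality, put $p=1-e^{-z}$ and $q(x)=(1-e^{-x})/x$, with $q(0)=1$. The function $q$ is decreasing, and $\phi_m*v\le\gamma_mv_*$ on $[0,\Delta]$. Passing to the limit in (6) gives
$$v=p+e^{-z}\,\mathbb E_m\big[1-e^{-\phi_m*v}\big]\ge p+\zeta_z*v,\qquad\text{where }\ \zeta_z\triangleq e^{-z}\,\mathbb E_m\big[q(\gamma_mv_*)\phi_m\big]\le\zeta .$$
Iterating yields $v\ge pR_z$, where $R_z$ is defined like $R$ with $\zeta_z$ in place of $\zeta$. By (4),
$$\int_0^\Delta\zeta_z=\frac{e^{-z}\,\mathbb E_m[1-e^{-\gamma_mv_*}]}{v_*}=1-\frac p{v_*}.$$
Since $\gamma\le1$, it follows that $\int_0^\Delta(\zeta-\zeta_z)\le p/v_*$.

Consider the measures $U=\sum_{k\ge0}\zeta^{*k}$ and $U_z=\sum_{k\ge0}\zeta_z^{*k}$, where the zeroth power is the unit mass at $0$. Their masses on $[0,\tau]$ are $R(\tau)$ and $R_z(\tau)$. Telescoping each difference $\zeta^{*k}-\zeta_z^{*k}$ gives
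$$U=U_z+U_z*(\zeta-\zeta_z)*U .$$
For nonnegative measures on $[0,\infty)$, the mass of a convolution on $[0,\tau]$ is at most the product of the masses of its factors on $[0,\tau]$. Hence $R\le R_z(1+pR/v_*)$ on $[0,\Delta]$, and
$$v\ge\frac{pR}{1+pR/v_*}\ge\frac12\min\{pR,v_*\}.$$

Finally, $z\le(1+z)p$ and $v_*\le1$, so
$$\min\{zR,v_*\}\le(1+z)\min\{pR,v_*\}\le2v+z .$$
Integrating against $\hat b(\Delta-\tau)$ and using $\eta\le a$ gives $\widetilde\Phi\le az+\eta z+2\Phi_{\hat N}\le2\Phi_Y$. $\square$

### A.6. Proof of Theorem 5.2

Write $y=N_{\rm pred}$, and let $a$ and $Y$ be as in Lemma 5.1. By Theorem 4.1, Proposition 4.2 applies to $Y$. Let $s$ be the scale defined there.

Lemma 5.1 gives $\frac12\le\Phi_Y(1/y)\le1$. Since $\Phi_Y(z)/\sqrt z$ is nondecreasing,
$$\Phi_Y(x/y)\ge\frac{\sqrt x}{2}\quad(x\ge1),\qquad\text{and}\qquad s\le y\le4s. \tag{14}$$

By Proposition 4.2(d), $|\mathbb E\log(Y/y)|\le0.22+\log4<1.61$. Therefore
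$$\mathbb E\log^2(Y/y)\le\frac{\pi^2}2+1.61^2<7.6 .$$
If $\eta\le n$, then $Y=N(t)$. Otherwise, (13) and the triangle inequality give the bound $(1+\sqrt{7.6})^2<15$.

The upper tail bound follows from $N(t)\le Y$, $y\ge s$ and Proposition 4.2(c).

For the lower tail we may assume $x\le y$, since $N(t)\ge1$. Put $z=x/y\le1$. Each family contains its founder, so
$$\Phi_{\hat N}(z)\ge\eta(1-e^{-z})\ge\frac{\eta z}{2}.$$
Consequently $\Phi_Y(z)\le nz+\eta z+\Phi_{\hat N}(z)\le3\Phi_{N(t)}(z)$. Markov's inequality and (14) now give
$$\mathbb P\{N(t)\le1/z\}\le e^{1-\Phi_{N(t)}(z)}\le e^{1-\sqrt x/6}.\qquad\square$$

### A.7. Proof of Theorem 6.1

Fix $z>0$. The map $u\mapsto\int(1-e^{-c(z+u)})\rho(dc)$ is continuous, nonnegative and bounded on $[0,\infty)$, so it has a fixed point $u\ge0$. Put $\theta=z+u$.

Integrating A.3 against $f'(x)\,dx$ shows that $\sum_jw_{ij}f(c_j)\le c_i\int f\,d\rho$ for every smooth increasing $f$ with $f(0)=0$. In particular, for every $i$,
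$$\sum_jw_{ij}\big(1-e^{-\theta c_j}\big)\le c_iu, \tag{15}$$
$$\sum_jw_{ij}\,\chi(\theta c_j)\le c_i\int\psi(\theta c)\,\rho(dc)=c_i(\gamma\theta-u)\le\gamma z\,c_i. \tag{16}$$

**Step 1: the reach of one user.** For $j\in W\subseteq V$, let $S_j^W$ be the total weight of the users reachable from $j$ inside $W$, including $j$, along pairs $(k,l)$ with $\Pi_{kl}\ne\emptyset$. We claim that
$$\mathbb Ee^{-zS_j^W}\ge e^{-\theta c_j}. \tag{17}$$

We use induction on $|W|$. The case $|W|=1$ holds because $z\le\theta$. In general,
$$S_j^W\le c_j+\sum_{l\in W\setminus\{j\}}\mathbf 1\{\Pi_{jl}\neq\emptyset\}\,S_l^{W\setminus\{j\}} .$$
The variables $S_l^{W\setminus\{j\}}$ are increasing functions of the contact processes, and they are independent of the contacts made by $j$. Condition on the latter. Then F.2, the induction hypothesis and (15) give
$$\mathbb Ee^{-zS_j^W}\ge e^{-zc_j}\,\mathbb E\prod_le^{-\theta c_l|\Pi_{jl}|}=\exp\Big(-zc_j-\sum_lw_{jl}\big(1-e^{-\theta c_l}\big)\Big)\ge e^{-\theta c_j}.$$

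**Step 2: exploration.** Let $V_0$ be the set of users active at $t_c$. Given the history, their contacts after $t_c$ and the contact processes of all other users are independent Poisson processes. Activation times after $t_c$ are earliest arrival times along chains of these contacts. Hence $Y$ is an increasing function of the contact processes.

We *explore* a user by revealing all of that user's contacts after $t_c$. First explore the users of $V_0$ in a fixed order. Then repeatedly explore the unexplored user who has the earliest revealed incoming contact, provided that this contact occurs by time $t$. As in Dijkstra's algorithm, the time of this contact is that user's activation time. When the procedure stops, the explored users are exactly those active at time $t$.

Let $\mathcal G_k$ be the information revealed in the first $k$ steps. Let $C_k$ be the weight of the user explored at step $k$, with $C_k=0$ if the procedure has stopped. Then $C_k$ is $\mathcal G_{k-1}$-measurable, and $Y=\sum_{k=1}^{|V|}C_k$. Given $\mathcal G_{k-1}$, the unrevealed contact processes remain independent, with their original laws.

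**Step 3: the effect of one more contact.** Condition on $\mathcal G_{k-1}$, and suppose that step $k$ explores user $i$, with activation time $t_i$. Let $\omega$ be the contacts revealed at this step, and define
$$F(\omega)=\mathbb E\big[e^{-zY}\mid\mathcal G_{k-1},\omega\big].$$
Let $W$ be the set of users outside $V_0$ that are still unexplored after step $k$. Add to $\omega$ one contact $x$ from $i$ to some user $j$, and let $Y^+\ge Y$ be the resulting total weight.

The new contact occurs after $\max\{t_i,t_c\}$, and every user outside $W$ is active by then. So $Y^+=Y$ if $j\notin W$.

Suppose that $j\in W$, and consider a user who is active at time $t$ only after the addition. That user's activating chain must contain the new contact. All users on the chain from $j$ onwards are activated after $\max\{t_i,t_c\}$, so they lie in $W$. Hence $Y^+\le Y+S_j^W$.

Both $Y$ and $S_j^W$ are increasing in the contact processes that are still unrevealed, and $S_j^W$ depends only on those. By F.2 and (17), we obtain in both cases
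$$e^{-\theta c_j}F\le F_x\le F .$$

Write $F_x=e^{-d}F$ with $0\le d\le\theta c_j$. The integrand in F.3 then equals $F\chi(d)\le F\chi(\theta c_j)$. The contacts from $i$ to $j$ in $\omega$ have total intensity at most $w_{ij}$. By F.3 and (16), conditionally on $\mathcal G_{k-1}$,
$$\mathrm{Ent}(F)\le\gamma z\,c_i\,\mathbb EF. \tag{18}$$

**Step 4: summation.** Let $M_k=\mathbb E[e^{-zY}\mid\mathcal G_k]$. Inequality (18) says that
$$\mathbb E[M_k\log M_k\mid\mathcal G_{k-1}]-M_{k-1}\log M_{k-1}\le\gamma z\,C_kM_{k-1}.$$
This also holds after the procedure has stopped, when both sides vanish. Take expectations and sum over $k\le|V|$. Since $\mathbb E[C_kM_{k-1}]=\mathbb E[C_ke^{-zY}]$, we get
$$\mathrm{Ent}\big(e^{-zY}\big)\le\gamma z\,\mathbb E\big[Ye^{-zY}\big].$$
The left side equals $e^{-\Phi_Y}(\Phi_Y-z\Phi_Y')$, and the right side equals $e^{-\Phi_Y}\gamma z\Phi_Y'$. This is (3) with $\delta=\gamma$. Since $Y$ is finite and at least the total weight of the seeds, Proposition 4.2 applies.

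**Step 5: sharpness.** Take unit weights, $\phi_{ij}(\tau)=e^{-\tau}/|V|$ for all $i\neq j$, $n$ seeds and $t_c=0$. As $|V|\to\infty$, the final count converges in law to the total progeny of a Poisson$(1)$ Galton–Watson process with $n$ ancestors. Its Laplace exponent is $n(z+v_\infty(z))$, with $v_\infty$ as in Section A.4. Choosing $|V|$ and then $t$ large enough for each $n$, we obtain $Y/n^2\to Z^{-2}$ in law. The argument of Section A.4(i) shows that neither constant can be lowered. $\square$
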